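# A Data-Rate Theorem for Half-Duplex Wireless Networked Control, with or without Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex controller must share its time between hearing the sensor and commanding the actuator. When packets carry real numbers over static erasure links, this is known not to affect stabilizability. We determine the stabilizability threshold for packets of finite size. The plant is a stabilizable vector linear system whose noise has a light-tailed density, for example a Gaussian one. Both links lose packets under finite-state Markov fading known to all nodes, sensor packets carry at least two bits, and the actuator can decode.

We give an explicit number $\kappa$ such that the plant can be stabilized in mean square if $\kappa<1$, while every causal strategy fails if $\kappa>1$. The case $\kappa=1$ is not decided. The negative result allows perfect acknowledgments. The stabilizing strategy needs neither acknowledgments nor scheduling grants, provided that the sensor can read the applied input or the noise is bounded. It encodes data in the controller's pattern of listening and transmitting. Over static links, this gives a strictly better threshold than any schedule driven only by the history of packet losses. Letting the packets grow yields a necessary and sufficient condition for fading links.

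## I. Introduction

Industrial control loops are increasingly closed over inexpensive radios, which send short packets, lose some of them, and cannot send and receive at once. In such a wireless networked control system (WNCS), measurements reach a remote controller over an uplink, and commands reach the actuator over a downlink. The first design question is which plants this loop can stabilize.

The choice between measuring and controlling goes back to Imer and Başar [2]. Huang, Liu, Li, Vucetic and Savkin [1] posed it for a half-duplex (HD) controller with lossy links. For static loss probabilities $p_s,p_c$, they found the condition $\max\{p_s,p_c\}\rho^2(A)<1$, the same as for a full-duplex (FD) controller [3]. For Markov fading they gave separate necessary and sufficient conditions, based on the best and worst channel states. Several plants are treated in [4].

Two idealizations underlie these results. First, a packet holds a real vector, so one success delivers everything and the links hardly compete for time. Second, acknowledgments and scheduling grants are free, although an HD radio would have to spend slots on them.

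Finite data rates are much better understood on a single link. The noiseless threshold is due to Nair and Evans [5], and Sahai and Mitter [6] related noisy links to anytime capacity. Random rates and Markov losses are treated in [7], [8]. Bounds are available for noisy forward and reverse channels [9], and for Gaussian HD relays with a fixed schedule [10]. In information theory, an HD relay is known to gain capacity by signaling through its silences [11], [12], and two-hop queueing constraints are studied in [13]. Shannon capacity, however, does not decide mean-square stability [6]. To our knowledge, no exact threshold was known for an HD loop with finite packets and lossy links, even for a scalar plant.

We find this threshold, for an actuator that can decode and a channel state known to all nodes. Our contributions are the following.

- **The threshold.** For vector plants and Markov fading, an explicit index $\kappa$ separates stabilizable plants ($\kappa<1$) from those that no causal coding, scheduling and control strategy can stabilize ($\kappa>1$).
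- **Acknowledgments do not change it.** The converse allows perfect feedback on both links. The construction uses no radio feedback if the sensor reads the applied input or the noise is bounded.
- **The cost of half duplex.** We also find the thresholds for an FD controller and for loss-driven schedules of the kind used in [1]. Over static links, loss-driven schedules are always strictly suboptimal. For one unstable mode, the best HD strategy is strictly worse than FD when downlink packets are long, but can match FD when they are short.
- **Fading.** Some finite packet size suffices if and only if one spectral inequality holds for each link. This replaces the best-state and worst-state bounds of [1] by an exact condition.

The proofs borrow several tools. The change of measure in the converse is familiar from Rényi-type bounds [15], [16]. Signaling through the plant comes from [6], and the quantizer is of zooming type [5], [21]. From Sahai's work on unreliable feedback [14] we take rateless list decoding with interactive disambiguation, and the use of a symbol incompatible with a known codeword as a signal. Short messages use the alternating-bit protocol [17]. The scheduler follows the largest-backlog principle of [18], [19], with the smoothing of [20]. The new steps are the joint bound for the two links and a protocol that attains it while paying for all coordination in HD slots.

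Section II gives the model and Section III the main theorems. Sections IV and V draw consequences for static and fading channels. Section VI evaluates examples, and Section VII concludes. The longer proofs are in the appendices.

*Notations:* $\rho(\cdot)$ is the spectral radius, $|\cdot|$ the Euclidean norm and $\mathbb 1(\cdot)$ an indicator. Logarithms are natural and $0^0=1$. The positive constants $c,C$ may change from line to line.

## II. System Model

### A. Dynamic Plant

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad k\ge0,\tag{1}$$
with $(A,B)$ stabilizable and $\rho(A)>1$. The $w_k$ are i.i.d. with a density bounded by $Ce^{-c|w|}$. This includes nondegenerate Gaussian noise, and bounded noise with a bounded density. The initial state is independent of the noise and has finite moments of all orders.

Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A$ of modulus at least one, listed with multiplicity in order of decreasing modulus. Put $\Pi_m=|\lambda_1\cdots\lambda_m|$.

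**Definition 1.** The plant is *stabilized* if $\sup_k\mathbb E|x_k|^2<\infty$.

Our negative results all show that $\mathbb E|x_k|^2\to\infty$. The results therefore also hold for the average-cost criterion of [1] with a positive definite weight.

### B. Wireless Channel

The index $l=s$ denotes the uplink and $l=c$ the downlink. Their joint fading state $h_k$ is an irreducible Markov chain on a finite set $\mathcal H$, with row-stochastic transition matrix $D$. Given the chain, link $l$ is *down* in slot $k$ with probability $p_l(h_k)\in(0,1)$, independently across links and slots. The channel is independent of $x_0$ and the noise.

All nodes know $h_0,\dots,h_k$ in slot $k$. The channel is *static* if $|\mathcal H|=1$.

### C. HD Operation of the Controller

In slot $k$ the sensor offers a packet $X^s_k\in\{1,\dots,M_s\}$. The controller chooses $X^c_k\in\{0,1,\dots,M_c\}$, where $0$ means that it listens. We assume $M_s\ge4$ and $M_c\ge2$. The controller and the actuator receive, respectively,
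$$Y^s_k=X^s_k\,\mathbb 1(X^c_k=0,\ \text{uplink up}),\qquad Y^c_k=X^c_k\,\mathbb 1(\text{downlink up}).$$
In particular, the actuator cannot tell silence from a lost packet. It computes $u_k$ from $Y^c_0,\dots,Y^c_k$ and the channel states. For an FD controller, the requirement $X^c_k=0$ is removed.

### D. Strategies

In a strategy *with feedback*, the sensor knows $x_k$ and the whole past of the system. The controller knows the past outputs of both links. The nodes may share independent randomness.

In an *acknowledgment-free* strategy, the nodes are deterministic. Apart from the channel states, the controller knows only its own past receptions, and the sensor knows only $x_0,\dots,x_k$ and $u_0,\dots,u_{k-1}$.

An HD strategy with feedback is *loss-driven* if the decision to listen depends only on the channel states, the shared randomness and the past indicators $\mathbb 1(Y^l_j\neq0)$. Packet contents are unrestricted. The optimal, persistent and round-robin schedules of [1] are of this kind.

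## III. The Stabilizability Threshold

### A. The Stability Index

For $2/\nu\le\theta\le2$ and $m=\lfloor2/\theta\rfloor$, define
$$\Phi(\theta)=\Pi_m^{\theta}\,|\lambda_{m+1}|^{2-m\theta},\tag{2}$$
omitting the last factor if $m\theta=2$. Equivalently, $\log\Phi(\theta)$ is the maximum of $\sum_j y_j\log|\lambda_j|$ subject to $0\le y_j\le\theta$ and $\sum_jy_j=2$. Thus $\Phi(\theta)\le\Phi(2)=\rho^2(A)$. This function interpolates the volume growth rates used in the necessary conditions of [7].

For link $l$ in state $h$, write $p=p_l(h)$, $M=M_l$ and $\alpha=1/(1+\theta)$. For $\theta\ge0$ and $q\in[0,1]$, put
$$\mu_{l,h}(\theta)=p+(1-p)M^{-\theta},\qquad f_{l,h}(\theta,q)=\Big[p^\alpha q^{1-\alpha}+(1-p)^\alpha\Big(\frac{1-q}{M}\Big)^{1-\alpha}\Big]^{1+\theta}.$$
For $0<r\le1$, let
$$G_h(\theta,r)=\max_{0\le q\le1}\min\{rq^\theta,\ f_{c,h}(\theta,q)\}.\tag{3}$$
The two terms of the minimum correspond to listening and to transmitting. Define
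$$g_h(\theta_s,\theta_c)=G_h\big(\theta_c,\mu_{s,h}(\theta_s)\big),\qquad \Lambda(\theta_s,\theta_c)=\rho\big(\operatorname{diag}(g_h)D\big).\tag{4}$$
With $\Theta=\{(\theta_s,\theta_c):\theta_s,\theta_c\ge0,\ 2/\nu\le\theta_s+\theta_c\le2\}$, the *stability index* is
$$\boxed{\ \kappa=\max_{(\theta_s,\theta_c)\in\Theta}\ \Phi(\theta_s+\theta_c)\,\Lambda(\theta_s,\theta_c).\ }\tag{5}$$
The maximum exists by continuity. It involves two real variables, whatever the dimension of the plant.

**Lemma 1.** *Fix a link and a state, and drop their indices. Statements about $G$ refer to the downlink.*

(a) *$\max_qf(\theta,q)=\mu(\theta)$. For $\theta>0$ the only maximizer is $q^*=p/\mu(\theta)$. Moreover, $\min\{r,p\}\le G(\theta,r)\le\min\{r,\mu(\theta)\}$.*

(b) *For $0\le s\le1$, $\mu(s\theta)\le\mu(\theta)^s$ and $f(s\theta,q)\le f(\theta,q)^s$.*

(c) *There is $\varphi\in[0,1]$ with $G(\theta,r)=\max_q(rq^\theta)^{1-\varphi}f(\theta,q)^\varphi$.*

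(d) *If $\theta>0$ and $p<r<\mu(\theta)^{1+\theta}p^{-\theta}$, then*
$$G(\theta,r)=r\Big(1+M\Big[\frac{(r^\alpha-p^\alpha)^{1+\theta}}{1-p}\Big]^{1/\theta}\Big)^{-\theta}.$$
*Otherwise $G(\theta,r)=\min\{r,\mu(\theta)\}$.*

*Proof.* Part (a) is Hölder's inequality with its equality case, and the lower bound comes from $q=1$.

For (b), $\mu^{1/\theta}$ and $f^{1/\theta}$ are power means, with weights $(p,1-p)$, of numbers that do not depend on $\theta$. Their orders are $\theta$ and $\theta/(1+\theta)$, so both are nondecreasing in $\theta$.

Part (c) is the minimax theorem, since the logarithms of both terms in (3) are concave on $(0,1]$.

For (d), on $[q^*,1]$ the term $rq^\theta$ increases and $f$ decreases. They cross in the interior exactly for the stated range of $r$, and solving $rq^\theta=f$ gives the formula. Otherwise $q^*$ or $1$ attains the upper bound in (a). ∎

### B. Existence of a Stabilizing Strategy

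**Theorem 1.** *Consider the HD system of Section II.*

(i) *If $\kappa<1$, an acknowledgment-free strategy stabilizes the plant. If the noise is bounded, the sensor need not observe the inputs.*

(ii) *Every strategy with feedback satisfies $\mathbb E|x_k|^2\ge ck^{-4}\kappa^k$ for all large $k$. In particular, no strategy stabilizes the plant if $\kappa>1$.*

*Proof.* See Appendices A and B. ∎

**Remark 1.** The points of $\Theta$ with $\theta_c=0$ or $\theta_s=0$ test one link alone. The other points describe periods in which both links fall behind and compete for slots. The stabilizing scheduler computes $(\theta_s,\theta_c)$ from the current backlogs and uses a code matched to that pair.

Define $\kappa^{\rm LD}$ and $\kappa^{\rm FD}$ as in (4) and (5), with $g_h$ replaced by
$$g_h^{\rm LD}=\min\{\mu_{s,h}(\theta_s),\mu_{c,h}(\theta_c)\},\qquad g_h^{\rm FD}=\mu_{s,h}(\theta_s)\,G_h(\theta_c,1).$$

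**Theorem 2.** *A loss-driven strategy can stabilize the plant if $\kappa^{\rm LD}<1$, and none can if $\kappa^{\rm LD}>1$. The same holds for FD strategies with feedback, with $\kappa^{\rm FD}$ in place of $\kappa^{\rm LD}$.*

*Proof.* See Appendices A and B. ∎

## IV. Static Channels: The Cost of Half Duplex

For a plant with one unstable mode, let
$$R_l=\tfrac12\log\frac{(1-p_l)\rho^2(A)}{1-p_l\rho^2(A)},$$
with $R_l=\infty$ if $p_l\rho^2(A)\ge1$. This is the known critical packet size, in nats, for a single erasure link [7], [8].

**Corollary 1.** *Let the channel be static and $\nu=1$. A loss-driven strategy can stabilize the plant if*
$$\frac{R_s}{\log M_s}+\frac{R_c}{\log M_c}<1,$$
*and none can if the sum exceeds one.*

*Proof.* We have $\rho^2(A)\mu_l(\theta_l)>1$ exactly when $\theta_l<2R_l/\log M_l$, and $\rho^2(A)\mu_l(\theta_l)<1$ exactly when $\theta_l>2R_l/\log M_l$. Apply Theorem 2 with $\theta_s+\theta_c=2$. ∎

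Thus the demands of the two links add. Data-dependent schedules recover part of this loss, and sometimes all of it.

**Proposition 1.** *Let the channel be static.*

(a) *For every plant, $\kappa^{\rm FD}\le\kappa<\kappa^{\rm LD}$.*

(b) *If $\nu=1$ and $p_c^2>\mu_c(2)^3$, then $\kappa^{\rm FD}<\kappa$. The condition on the downlink holds whenever $p_cM_c^3\ge6$.*

(c) *If $\nu=1$ and $p_c^2<\mu_c(2)^3$, then $\kappa=\kappa^{\rm FD}$ whenever $\mu_s(2)$ is small enough.*

*Proof.* See Appendix C. ∎

**Remark 2.** In case (c), even an FD controller should use silence as a code symbol. With a good uplink, the HD controller does all its listening in those silences.

## V. Fading Channels with Long Packets

Let $\psi_l=\rho(\operatorname{diag}(p_l(h))D)$ and $\psi=\max\{\psi_s,\psi_c\}$. Comparing the all-ones vector with a positive Perron vector shows that, given any past,
$$c\,\psi_l^{\,j}\le\mathbb P(\text{link }l\text{ is down in the next }j\text{ slots})\le C\psi_l^{\,j}.\tag{6}$$
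The same spectral radius governs remote estimation over one fading link [22].

**Corollary 2.** *The HD system can be stabilized for some finite $M_s,M_c$ if and only if*
$$\rho^2(A)\max\{\psi_s,\psi_c\}<1.\tag{7}$$
*Condition (7) is necessary even for an FD controller with real-valued packets.*

*Proof.* At each point of $\Theta$, some $\theta_l$ is at least $1/\nu$. Lemma 1(a) therefore gives
$$\kappa\le\rho^2(A)\max_l\rho\big(\operatorname{diag}(p_l(h)+M_l^{-1/\nu})D\big).$$
Under (7), this is below one for large packets.

Conversely, condition on the channel, and suppose that link $l$ is down in slots $k-j,\dots,k-1$. Then $u_0,\dots,u_{k-1}$ do not depend on $w_{k-1-j},\dots,w_{k-1}$. With $\Sigma\succ0$ the noise covariance, (6) gives
$$\mathbb E|x_k|^2\ge c\sum_{j<k}\psi_l^{\,j}\operatorname{Tr}\big(A^j\Sigma (A^j)^\top\big)\ge c\sum_{j<k}\big(\psi_l\rho^2(A)\big)^j .$$
This diverges for some $l$ if (7) fails. ∎

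## VI. Numerical Results

The following values are evaluations of the formulas above.

*Two-bit packets.* The plant simulated in [1] has eigenvalues $1.2$ and $0.7$. For $p_s=p_c=p$, the critical loss probabilities are:

| Setting | Critical $p$ |
|---|---|
| $M_s=M_c=4$, loss-driven HD | $16/27\approx0.593$ |
| $M_s=M_c=4$, best HD strategy | $\approx0.62$ |
| $M_s=M_c=4$, FD | $91/135\approx0.674$ |
| Real-valued packets, HD or FD [1] | $25/36\approx0.694$ |

*One-bit commands.* Let $\nu=1$, $M_c=2$ and $p_c=0.1$, so that Proposition 1(c) applies. With a sufficiently good uplink, HD and FD controllers have the same critical value $\rho(A)\approx1.827$. Loss-driven strategies cannot go beyond $\mu_c(2)^{-1/2}\approx1.754$ with any uplink.

*Fading.* In an example of [1], each link has loss probabilities $0.1$ and $0.4$ and keeps its state with probability $0.8$. The bounds there place the critical $\rho^2(A)$ between $2.5$ and $10$. Corollary 2 gives $1/(0.2+\sqrt{0.016})\approx3.06$.

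## VII. Conclusions

We have found the mean-square stabilizability threshold of an HD loop with finite packets and commonly known Markov fading. Finite packets make the two links compete, and over static links the best schedule must itself carry data. Acknowledgments and grants do not move the threshold when the sensor can read the input or the noise is bounded.

The boundary $\kappa=1$ remains open, as do hidden channel states and several plants sharing one controller. Our construction uses long codes, and we have not tried to make its cost or complexity small.

## Appendix A: Proof of Necessity in Theorems 1 and 2

Fix a strategy and $(\theta_s,\theta_c)\in\Theta$. Let $g_h$ and $\Lambda$ be those of the class considered.

We call a link *open* in the following slots. For a general HD strategy, the downlink is always open, and the uplink is open when the controller listens. For a loss-driven strategy, the downlink is instead open only when the controller transmits. For an FD strategy, both links are always open. A link that is not open outputs $0$.

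### A. Change of Measure

For each link and state, choose $q\in(0,1]$ as follows.

- On the uplink, and on the downlink of a loss-driven strategy, take $q=p/\mu(\theta_l)$.
- Otherwise take a maximizer in (3), with $r=\mu_{s,h}(\theta_s)$ for HD and $r=1$ for FD. If $\theta_c=0$, take $q=1/2$.

Let $W(y|x)$ be the law of an open link. Put $\bar W(0)=q$ and $\bar W(y)=(1-q)/M$ for $y\ne0$, and define
$$\tilde W(y|x)\propto\big(W(y|x)\bar W(y)^{\theta_l}\big)^{1/(1+\theta_l)}.$$
Computing the normalizing constant gives, on the support of $\tilde W$,
$$\frac{W(y|x)}{\tilde W(y|x)}=\Big(\frac{\tilde W(y|x)}{\bar W(y)}\Big)^{\theta_l}\times\begin{cases}q^{\theta_l},&x=0,\\ f(\theta_l,q),&x\ne0.\end{cases}\tag{8}$$
By Lemma 1(a) and the choice of $q$, the product of the last factor over the open links is at least $g_h$, whatever the nodes send.

Let $v>0$ satisfy $\operatorname{diag}(g_h)Dv=\Lambda v$. Then $\tilde D(h,h')=g_hD(h,h')v(h')/(\Lambda v(h))$ is a stochastic matrix. Let $\mathbb Q$ be the law of the closed loop when $W,D$ are replaced by $\tilde W,\tilde D$, and set
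$$\iota_l=\sum_{j<k:\ l\text{ open}}\log\frac{\tilde W(Y^l_j|X^l_j)}{\bar W(Y^l_j)}.$$
The likelihood ratio of the chain telescopes to $\Lambda^kv(h_0)/\big(v(h_k)\prod_{j<k}g_{h_j}\big)$. Multiplying it by the ratios (8) gives
$$\mathbb E|x_k|^2\ge c\Lambda^k\,\mathbb E_{\mathbb Q}\big[|x_k|^2e^{\theta_s\iota_s+\theta_c\iota_c}\big].\tag{9}$$

### B. A Volume Bound for Each Link

Obtain $\mathbb Q_l$ from $\mathbb Q$ by drawing the output of link $l$ from $\bar W$ whenever that link is open. Then $\mathbb Q$ has density $e^{\iota_l}$ with respect to $\mathbb Q_l$.

Under $\mathbb Q_s$, neither the controller nor the actuator receives anything that depends on the plant. Under $\mathbb Q_c$, the actuator does not. In the loss-driven case this uses that the loss indicators, and hence the schedule, do not depend on packet contents. Under either law, therefore, $x_k$ is $A^{k-1}w_0$ plus an independent vector.

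All orthogonal projections of $w_0$ have uniformly bounded densities. By Weyl's inequality, the product of the $m$ largest singular values of $A^{k-1}$ is at least $\Pi_m^{k-1}$. Projecting onto the corresponding singular vectors gives
$$\mathbb Q_l\big(|x_k|^m\le\delta\,\Pi_m^k\big)\le C\delta\qquad(\delta>0,\ 1\le m\le\nu).$$

Let $E_{l,m}=\{|x_k|^me^{\iota_l}\le\Pi_m^k/k^2\}$. For every integer $j$,
$$\mathbb Q(E_{l,m},\ j\le\iota_l<j+1)\le e^{j+1}\,\mathbb Q_l\big(|x_k|^m\le e^{-j}\Pi_m^k/k^2\big)\le C/k^2.$$
Since $|\iota_l|\le Ck$ almost surely under $\mathbb Q$, we get $\mathbb Q(E_{l,m})\le C/k$. For large $k$, with $\mathbb Q$-probability at least $1/2$, none of the events $E_{l,m}$ occurs.

### C. Combining the Links

Put $\theta=\theta_s+\theta_c$, $\iota=\min\{\iota_s,\iota_c\}$, $m=\lfloor2/\theta\rfloor$ and $\delta=2-m\theta\in[0,\theta)$. When no $E_{l,m'}$ occurs,
$$|x_k|^2e^{\theta_s\iota_s+\theta_c\iota_c}\ge\big(|x_k|^me^{\iota}\big)^{\theta-\delta}\big(|x_k|^{m+1}e^{\iota}\big)^{\delta}\ge k^{-4}\Phi(\theta)^k.$$
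Insert this in (9) and take the maximizing point of $\Theta$. ∎

## Appendix B: Proof of Sufficiency in Theorems 1 and 2

We prove Theorem 1(i), and give the changes for Theorem 2 at the end.

Choose $\varepsilon>0$ with $\kappa e^{8\varepsilon}<1$, and put $\gamma=2\log\rho(A)+8\varepsilon$. Since $g_h(2,0)\ge p_s(h)$ and $g_h(0,2)\ge p_c(h)$, we have $\rho^2(A)\psi\le\kappa$. Hence
$$e^\gamma\psi<1.\tag{10}$$
The strategy has one large parameter $T$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$, and are uniform over $\Theta$, the past and the noise.

### A. Source Coding and Control

**Lemma 2.** *Let $\xi_{m+1}=F\xi_m+\zeta_m$ in $\mathbb R^d$, with $\Gamma=\|F\|_\infty\ge1$. Suppose that $\xi_0$ and the identically distributed $\zeta_m$ have all moments. There is a causal code with $\lceil4\Gamma\rceil^d+1$ symbols per step whose estimates satisfy $\sup_m\mathbb E|\xi_m-\hat\xi_m|^2<\infty$.*

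*Proof.* Start from $\hat\xi_0=0$ and $\Delta_1=1$, and let $r_m=\|\xi_m-F\hat\xi_{m-1}\|_\infty/\Delta_m$.

- If $r_m\le1$, quantize the prediction error to accuracy $\Delta_m/(4\Gamma)$, and set $\Delta_{m+1}=\max\{1,\Delta_m/2\}$.
- Otherwise send an overflow symbol, and set $\hat\xi_m=F\hat\xi_{m-1}$ and $\Delta_{m+1}=2\Gamma\Delta_m$.

In both cases $r_{m+1}\le\frac12\max\{1,r_m\}+\|\zeta_m\|_\infty/\Delta_{m+1}$.

Take $s\ge2$ with $(4/3)^s\ge16\Gamma^2$. Let $L_m=\Delta_m^2$ if $r_m\le1$, and $L_m=\Delta_m^2(4r_m/3)^s$ otherwise. Then $\|\xi_m-\hat\xi_m\|_\infty^2\le L_m$.

If $\|\zeta_m\|_\infty\le\frac14\Delta_{m+1}\max\{1,r_m\}$, then $r_{m+1}\le\frac34\max\{1,r_m\}$, and both cases give $L_{m+1}\le L_m/4+1$. If not, then $r_{m+1}\le3\|\zeta_m\|_\infty/\Delta_{m+1}$, so $L_{m+1}\le(4\|\zeta_m\|_\infty)^s$. Thus $\mathbb EL_{m+1}\le\mathbb EL_m/4+C$. ∎

Let $\bar x_k=x_k-\sum_{j<k}A^{k-1-j}Bu_j$ be the uncontrolled state. Split $A$ into a stable block and real blocks $A_i$ of size $d_i$, where all eigenvalues of $A_i$ have modulus $e^{a_i}\ge1$. Put
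$$c_0=\log\max\{M_s,M_c+1\},\qquad P=\lceil2c_0/\varepsilon\rceil T.$$
Apply Lemma 2 to block $i$ of $\bar x$, sampled every $P$ slots. This produces *stream* $i$. Its message $m\ge1$ is available at time $mP$ and has $N_i$ possible values, where $\log N_i=d_ia_iP+O(\log T)$.

Set $Z_i=\lceil d_i(a_i+\varepsilon)P\rceil$, $b_i=Z_i/(d_iP)$ and $b=\max_ib_i$. For large $T$,
$$Z_i\ge\log N_i+c_0T,\qquad a_i+\varepsilon\le b_i\le a_i+2\varepsilon,\qquad 2b+\varepsilon\le\gamma.\tag{11}$$

The actuator estimates block $i$ of $\bar x_k$ by propagating the latest estimate decoded before slot $k$. It estimates the stable block by zero. Adding the effect of past inputs gives an estimate $\hat x_k$ of $x_k$. The actuator applies
$$u_k=K\hat x_k+Y^c_k\,u^*,\qquad\text{where }\rho(A+BK)<1\text{ and }Bu^*\ne0.$$
It is therefore enough to bound $\mathbb E|x_k-\hat x_k|^2$.

By induction, the sensor can compute $\hat x_k$ and read $Y^c_k$ from $u_k$. If the noise is bounded, take $|Bu^*|>2\sup|w_k|$. The sensor then reads $Y_k^c$ from $x_{k+1}-Ax_k-BK\hat x_k$ instead. In either case, at the start of each slot the sensor knows $\bar x_k$ and everything that the actuator knows.

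### B. Channel Codes

Time will be divided into frames. Each frame contains an interval of at most $T$ slots, the *payload*, in which each link carries a codeword for one message.

Let $\ell=\lfloor\sqrt T\rfloor$. For each $h$, list the slots with $h_k=h$ from time $0$, and cut the list into consecutive *segments* of $\ell$ slots.

- A downlink codeword with weights $(\omega_h)$ has one word for each pair $(h,j)$ with $0\le j<T$. This word lies in $\{0,\dots,M_c\}^\ell$ and has exactly $\omega_h$ nonzero entries. Segment $j$ of state $h$ uses word $(h,j\bmod T)$. The controller listens at the zero entries.
- An uplink codeword lies in $\{1,\dots,M_s\}^T$. Slot $k$ uses entry $k\bmod T$.

The *record* of a link consists of the nonzero symbols received in the payload, with their positions in the codeword. On the downlink we keep only segments lying wholly in the payload. Let $\pi_l$ be the probability that a uniformly random codeword, with the same weights, agrees with the record.

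If $j$ uplink packets arrive, then $\pi_s=M_s^{-j}$. A retained segment of weight $\omega$ with $j$ arrivals contributes to $\pi_c$ the factor
$$\pi(\omega,j)=M_c^{-j}\binom{\omega}{j}\Big/\binom{\ell}{j}.$$
The *credit* of link $l$ is $S_l=\lfloor-\log\pi_l\rfloor\in[0,c_0T]$.

A counter $F_{l,i}$ starts at zero and increases by $S_l$ at the end of each frame in which link $l$ serves stream $i$. While $(m-1)Z_i\le F_{l,i}<mZ_i$, the message served is number $m$. That message is *complete* when the counter leaves this range. The codebook in use is indexed by $l$, $i$, the offset $F_{l,i}\bmod Z_i$ and the weights.

**Lemma 3.** *The codebooks can be chosen so that, for every complete message, only $O(T^3)$ values agree with its records.*

*Proof.* The counter enters the range at an offset below $c_0T$. By (11), the credits of a complete message therefore sum to at least $\log N_i$. Its records with positive credit have distinct offsets. Each offset admits $e^{O(T^2)}$ choices of weights and record, so there are $e^{O(T^3)}$ possible collections of such records.

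Draw all codewords independently and uniformly. For a fixed collection, the $N_i$ values agree with it independently, each with probability at most $1/N_i$. At least $L$ of them agree with probability at most $1/L!$. A union bound with a suitable $L=O(T^3)$ finishes the proof. ∎

**Lemma 4.** *For each $(\theta_s,\theta_c)\in\Theta$ there are weights such that a payload of $n$ slots satisfies, for any messages,*
$$\mathbb E\big[e^{-\theta_sS_s-\theta_cS_c}\mid\text{past}\big]\le e^{o(T)}\Lambda(\theta_s,\theta_c)^n.$$

*Proof.* Fix $h$, and write $p=p_c(h)$, $\theta=\theta_c$, $r=\mu_{s,h}(\theta_s)$ and $f(q)=f_{c,h}(\theta,q)$. Take $\omega_h=\omega=\lfloor\varphi\ell\rfloor$, with $\varphi$ from Lemma 1(c).

For $q=1-j/\ell$ we have $\binom\ell jq^{\ell-j}(1-q)^j\ge1/(\ell+1)$, because $j$ is the mode of this binomial law. Hence
$$\begin{aligned}\binom\omega jp^{\omega-j}(1-p)^j\pi(\omega,j)^\theta&\le(\ell+1)^\theta q^{\theta(\ell-\omega)}\binom\omega j^{1+\theta}(pq^\theta)^{\omega-j}\Big((1-p)\Big(\frac{1-q}{M_c}\Big)^{\theta}\Big)^j\\&\le(\ell+1)^\theta q^{\theta(\ell-\omega)}f(q)^\omega.\end{aligned}$$
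The last step keeps one term of the binomial expansion of $f(q)^{\omega/(1+\theta)}$.

The $\ell-\omega$ listening slots independently contribute $r^{\ell-\omega}$. Sum over $j$, and use $rq^\theta\le f(q)/p$ to absorb the rounding of $\omega$. A retained segment then contributes at most
$$(\ell+1)^3\max_q(rq^\theta)^{\ell-\omega}f(q)^\omega\le(\ell+1)^3p^{-1}g_h^\ell.$$

Given the channel states, different segments are independent. There are at most $T/\ell$ of them, and they cover all but $2|\mathcal H|\ell$ payload slots. The other slots contribute factors of at most one. Since $c\le g_h\le1$ on $\Theta$, the expectation given the states is at most $e^{o(T)}\prod_kg_{h_k}$, with the product over the payload.

The mean of this product is at most $(\max v/\min v)\Lambda^n$, where $v$ is the Perron vector of $\operatorname{diag}(g_h)D$. The ratio is bounded uniformly on $\Theta$, because $v(h)\ge cD(h,h')v(h')$ and $D$ is irreducible. ∎

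### C. Frames without Acknowledgments

Cut the time axis into *ticks* of $t$ slots. Call a tick *bad* if, for some $0\le j<t$, the uplink is down in its first $j$ slots and the downlink is down in its last $t-j-1$ slots. Otherwise call it *good*. In a good tick, a controller that listens until it receives a packet, and then transmits until the tick ends, both receives and delivers a packet.

By (6), a tick is bad with conditional probability at most $\eta=Ct\psi^t$. Using (10), fix $t$ so that $a=e^{\gamma t}$ satisfies $a\eta\le1/2$. The time $\sigma'$ until the end of the next good tick then satisfies
$$\mathbb E[e^{\gamma\sigma'}\mid\text{past}]\le\sum_{j\ge1}a^j\eta^{j-1}\le2a.\tag{12}$$
Fix $J$ with $2^J\ge4a$, and let $T$ be a multiple of $t$.

A frame consists of a *header*, a *window* of $T$ slots and a *trailer*. The header and trailer are dialogues with fixed numbers of steps, defined next.

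**Dialogue.** A *step* is a tick outside the windows in which the actuator receives a packet. The sensor and the actuator both count the steps. Throughout each dialogue tick, the sensor sends a *beacon*. It holds the parity of the count and one data bit, and changes only after a step. This uses $M_s\ge4$.

In each dialogue tick, the controller listens until it hears the beacon. It then repeats its own data bit, as symbol 1 or 2, for the rest of the tick. It moves to its next bit when the parity has changed.

Between two beacons that it hears, the controller transmits in at most one dialogue tick. Each beacon therefore tells it the exact count and the time of the last step. So every step exchanges one bit in each direction without error, and every good dialogue tick is a step.

**Header.** The controller announces the stream served by each link, and the weights. This takes $O(\log T)$ steps. The window starts at the end of the last step.

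The sensor now knows the downlink codeword, because it produced the message and knows the counters. The controller learns the position of the window from the next beacon that it hears, and is silent until then. If the window has ended by that time, the payload is empty.

**Start-up.** Let $\beta$ be the beacon at the start of the window, and fix a packet $\beta'\neq\beta$. A *trigger* is a nonzero downlink symbol that differs from the codeword entry for the current slot. One exists because $M_c\ge2$, and the sensor recognizes it when it is delivered. In each tick of the window, the sensor sends:

- $\beta$, if no trigger was delivered in an earlier tick of this window;
- $\beta'$, if a trigger was delivered in one of the preceding $J$ ticks of this window;
- its codeword, otherwise.

In each tick the controller listens until it receives a packet. If the packet is $\beta$, it sends triggers for the rest of the tick. At the first packet other than $\beta$, it stays silent for the rest of that tick and for $J$ more ticks. It then follows its codeword until the window ends. This last interval is the payload.

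A packet other than $\beta$ proves that some trigger was delivered, and no trigger is sent afterwards. Hence the sensor sends its codeword throughout the payload. All window activity stops at the end of the window, and the dialogue resumes with beacon $\beta$.

Let $\sigma_0\le T$ be the part of the window before the payload. Two good ticks at distance at most $J$ force the controller to hear a packet other than $\beta$: if it hears $\beta$ in the first, the sensor sends $\beta'$ in the second.

Let $H$ be the supremum, over all pasts, of the conditional mean of $e^{\gamma\min\{T,\sigma''\}}$, where $\sigma''$ is the time until such a pair has occurred. After the first good tick, either one of the next $J$ ticks is good, or all are bad and we start again. By (12),
$$H\le2a\big(a^J+(a\eta)^JH\big)\le2a^{J+1}+H/2.$$
Since $H$ is finite, it follows that
$$\mathbb E[e^{\gamma\sigma_0}\mid\text{past}]\le4a^{2J+1}=O(1).\tag{13}$$

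**Trailer.** The trailer has three parts. Unused fields are filled with zeros.

1. The controller sends $\sigma_0$ and $S_s$. If the uplink message is complete, it also sends a prime modulo which all values in its list are distinct. The actuator and the sensor can now compute the downlink record.
2. The sensor sends $S_c$ and the residue of the uplink message. If the downlink message is complete, it also sends the rank of that message in the actuator's list.
3. The controller forwards this rank.

A difference of two values has at most $\log_2N_i$ prime factors. By Lemma 3, one of the first $O(T^7)$ primes therefore separates the list. The trailer thus takes $O(\log T)$ steps. At its end, every complete message has been decoded correctly by its receiver. The sensor and the controller know all counters, and the actuator knows the downlink counters.

By (12), the duration $\sigma'$ of a header or a trailer satisfies
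$$\mathbb E[e^{\gamma\sigma'}\mid\text{past}]\le(2a)^{O(\log T)}=e^{o(T)}.\tag{14}$$

### D. The Scheduling Rule

Define the backlogs $z_{l,i}(k)=b_ik-F_{l,i}/d_i$ and the constants $o_s=bP$ and $o_c=2bP+2T^2$. Let
$$V(z)=\max_{y\ge0,\ \sum y_{l,i}\le2}\ \sum_{l,i}\Big[y_{l,i}(z_{l,i}-o_l)-\tfrac12T^2y_{l,i}^2\Big].$$
The maximizer is $y_{l,i}=\max\{0,z_{l,i}-o_l-\chi\}/T^2$ for some $\chi\ge0$, with $\chi=0$ if $\sum y<2$.

The function $V$ is nondecreasing, and grows by at most $2\delta$ when every coordinate grows by at most $\delta\ge0$. Moreover,
$$V(z)\ge2(z_{l,i}-o_l)-2T^2,\qquad V(z+\Delta)\le V(z)+y\cdot\Delta+\frac{|\Delta|^2}{2T^2}.\tag{15}$$
The first bound puts all weight on one coordinate. The second follows from strong concavity in $y$.

The controller computes $y$ from the backlogs at the start of the frame. An *idle* link sends a fixed codeword and leaves its counters unchanged. If $\sum y<2$, both links are idle, with zero weights. Otherwise put
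$$\theta_l=\max_i\,y_{l,i}/d_i.$$
Link $l$ serves a maximizing stream, or is idle if $\theta_l=0$. The weights are those of Lemma 4.

With $\theta=\theta_s+\theta_c$, we have $y_{s,i}+y_{c,i}\le d_i\theta$ and $\sum y=2$. Hence $(\theta_s,\theta_c)\in\Theta$, and the variational form of (2) together with (11) gives
$$\sum_{l,i}y_{l,i}b_i\le\log\Phi(\theta)+4\varepsilon.\tag{16}$$

The chosen messages are available to their senders. If $y_{s,i}>0$, then $z_{s,i}>b_iP$, so message $\lfloor F_{s,i}/Z_i\rfloor+1$ has already been generated. If $y_{c,i}>0$, then $z_{c,i}>o_c+\chi$, while $z_{s,i}\le o_s+\chi+2T^2$. So $F_{s,i}-F_{c,i}>Z_i$, and the controller has decoded the message that it must send.

### E. Stability

Condition on $x_0$ and the whole noise sequence. This fixes all messages and does not affect the channel. Let $\tau_n$ be the start of frame $n$, and put $V_n=V(z(\tau_n))$. Write $\tau_{n+1}-\tau_n=T+\sigma$, where $\sigma$ is the total duration of the header and the trailer.

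Suppose that $\sum y=2$. Apart from the growth $b_i\sigma$, each backlog changes by $O(T)$. By (15) and (16),
$$V_{n+1}-V_n\le2b\sigma+T\big(\log\Phi(\theta)+4\varepsilon\big)-\theta_sS_s-\theta_cS_c+O(1).$$
Since $\Phi\le\rho^2(A)$ and $\Phi\Lambda\le e^{-8\varepsilon}$, we also have
$$\Phi^T\Lambda^{T-\sigma_0}\le e^{-8\varepsilon T}e^{\gamma\sigma_0}.$$
Take conditional expectations over the trailer, the payload, the start-up and the header, in that order. By (14), Lemma 4, (13) and $2b+\varepsilon\le\gamma$,
$$\mathbb E\big[e^{V_{n+1}-V_n+\varepsilon(T+\sigma)}\mid\text{past}\big]\le e^{-3\varepsilon T+o(T)}\le\tfrac12$$
for large $T$. Fix such a $T$. Constants may now depend on it, but not on the noise.

If $\sum y<2$, then $V_n=T^2|y|^2/2\le2T^2$. In every frame,
$$V(z(k))\le V_n+2b(\tau_{n+1}-\tau_n)\quad(\tau_n\le k\le\tau_{n+1}),\qquad\mathbb E[e^{\gamma(\tau_{n+1}-\tau_n)}\mid\text{past}]\le C.\tag{17}$$
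So in both cases $U_n=e^{V_n+\varepsilon\tau_n}$ satisfies
$$\mathbb E[U_{n+1}\mid\text{past}]\le U_n/2+Ce^{\varepsilon\tau_n}.$$

The sum $\Omega_k=\sum_n\mathbb E[U_n\mathbb 1(\tau_n\le k)]$ is finite. Multiply the last inequality by $\mathbb 1(\tau_n\le k)$, take expectations and sum over $n$. This gives $\Omega_k\le U_0+\Omega_k/2+C\sum_{j\le k}e^{\varepsilon j}$, so $\Omega_k\le Ce^{\varepsilon k}$. By (17),
$$e^{\varepsilon k}\,\mathbb Ee^{V(z(k))}\le\sum_n\mathbb E\big[U_n\mathbb 1(\tau_n\le k)e^{\gamma(\tau_{n+1}-\tau_n)}\big]\le C\Omega_k.$$
Together with (15), this proves
$$\mathbb E\big[e^{2z_{c,i}(k)}\mid x_0,w_0,w_1,\dots\big]\le C\qquad\text{for all }k\text{ and }i.\tag{18}$$

For $0\le m\le k/P$, let $e_{k,m}$ be the error in block $i$ at time $k$ when the first $m$ messages are used. It depends only on $x_0$ and the noise. By Lemma 2, $\mathbb E|e_{k,m}|^2\le Ce^{(2a_i+\varepsilon)(k-mP)}$. So by (11),
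$$\Xi_k=\sum_{0\le m\le k/P}e^{-2b_i(k-mP)}|e_{k,m}|^2$$
has a mean bounded uniformly in $k$.

The actuator holds $m=\lfloor F_{c,i}/Z_i\rfloor$ messages, and for this $m$ we have $b_i(k-mP)\le z_{c,i}(k)+Z_i/d_i$. Its squared error in block $i$ is therefore at most $Ce^{2z_{c,i}(k)}\Xi_k$, whose mean is bounded by (18). The stable block has a bounded second moment. This proves Theorem 1(i).

### F. Changes for Theorem 2

Inequality (10) and the bounds $c\le g_h\le1$ hold for both $g^{\rm FD}$ and $g^{\rm LD}$.

An FD controller runs the same protocol but hears the uplink in every payload slot. In Lemma 4, choose the weights for $r=1$. The uplink contributes $\mu_{s,h}(\theta_s)^\ell$ per segment, so the lemma holds with $g^{\rm FD}$.

A loss-driven strategy has feedback, so all nodes know at once when the window starts. Omit the start-up. Take $\omega_h=0$ if $\mu_{s,h}(\theta_s)\le\mu_{c,h}(\theta_c)$, and $\omega_h=\ell$ otherwise. Each segment contributes exactly $(g_h^{\rm LD})^\ell$, so Lemma 4 holds with $g^{\rm LD}$. The frame times, credits and weights are now functions of the channel states and loss indicators, and hence so is the schedule.

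The rest of the proof is unchanged in both cases. ∎

## Appendix C: Proof of Proposition 1

**(a)** Let $\theta_c=s\theta$ and $\theta_s=(1-s)\theta$. Lemma 1(b) gives $g^{\rm FD}\le\mu_s(\theta)^{1-s}G(\theta,1)^s$. Hence
$$\kappa^{\rm FD}=\max_\theta\ \Phi(\theta)\max\{\mu_s(\theta),G(\theta,1)\}.\tag{19}$$
The two inner terms equal $g(\theta,0)$ and $g(0,\theta)$, so $\kappa^{\rm FD}\le\kappa$.

By Lemma 1(a), $g\le g^{\rm LD}$. By compactness, it remains to show strict inequality at each maximizer of $\Phi g^{\rm LD}$. Each $\mu_l$ decreases strictly from $\mu_l(0)=1$. Such a maximizer therefore has $\theta_c>0$ and $\mu_s(\theta_s)=\mu_c(\theta_c)=:r$. Now $rq^{\theta_c}<r$ for $q<1$, and $f_c(\theta_c,1)=p_c<r$. Thus $g<r=g^{\rm LD}$.

**(b)** Here $\theta_s+\theta_c=2$. By (19), it suffices to find values of $g$ above $\mu_c(2)$ and above $\mu_s(2)$.

For small $\theta_s>0$, the hypothesis and continuity give $\mu_s(\theta_s)>\mu_c(\theta_c)^{1+\theta_c}p_c^{-\theta_c}$. Lemma 1(d) then gives $g=\mu_c(\theta_c)>\mu_c(2)$.

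Next fix $q<1$ with $\log q>\mu_s'(2)/\mu_s(2)$. For small $\theta_c>0$ we have $\mu_s(2-\theta_c)q^{\theta_c}>\mu_s(2)$, while $f_c(\theta_c,q)$ is close to one. So $g>\mu_s(2)$ there.

Finally, $p^{2/3}-p\ge p^{2/3}(1-p)/3$ for $0<p<1$. If $p_cM_c^3\ge6$, then $M_c^{-2}<p_c^{2/3}/3$, and hence $\mu_c(2)<p_c^{2/3}$.

**(c)** The function $f_c(2,\cdot)$ reaches $\mu_c(2)$ only at $q^*$, and the hypothesis says that $(q^*)^2<\mu_c(2)$. So $G(2,1)<\mu_c(2)$. The number $\varphi$ given by Lemma 1(c) for $(\theta,r)=(2,1)$ is therefore less than one.

For $\theta_c=2s$ and $\theta_s=2(1-s)$, Lemma 1(b) gives
$$g\le\max_q\big(\mu_s(\theta_s)q^{\theta_c}\big)^{1-\varphi}f_c(\theta_c,q)^\varphi\le\mu_s(2)^{(1-s)(1-\varphi)}G(2,1)^s.$$
This is at most $G(2,1)$ once $\mu_s(2)^{1-\varphi}\le G(2,1)$. Then $\kappa\le\kappa^{\rm FD}$ by (19), and part (a) gives equality. ∎
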